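# MINIMAX LOW-RANK MATRIX RECOVERY FROM QUANTIZED POISSON COUNTS AT LOW LIGHT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to constant factors, the smallest error with which a non-negative rank-$r$ matrix can be recovered from $N$ uniformly quantized Poisson or Poisson-Gaussian measurements. The minimum is taken over all estimators and all non-adaptive, possibly random, flux-preserving operators. We assume that $r\ge2$, that $N\gtrsim rd$ where $d$ is the larger dimension, that the mean and largest entries are of order $\Lambda$, and that the quantization step is $\Delta\ge\max(8,\Lambda)$. For each matrix, a convex estimator with disjoint random masks attains the lower bound with any fixed confidence. With enough detectors and no Gaussian noise, there is an explicit range of intensities in which the quantizer acts like noise of variance $\Delta^{3/2}$, rather than the customary $\Delta^2$. If $\Lambda\le1$ and the total intensity is known when the operator is designed, this variance drops to $\Delta$.

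***Index Terms***— Low-rank matrix recovery, Poisson noise, quantization, flux preservation, minimax lower bounds

## 1. INTRODUCTION

In photon-limited low-rank matrix recovery, a matrix $M\in\mathbb R_+^{d_1\times d_2}$ is observed through $N$ masks $A_1,\dots,A_N$. The count behind each mask is perturbed by the read-out electronics and then digitized. This gives the forward model

$$z_i=Q(y_i+\eta_i),\qquad y_i\sim\mathrm{Poisson}(\langle A_i,M\rangle),\qquad \eta_i\sim\mathcal N(0,\sigma^2).\tag{1}$$

Here $Q(x)=\Delta\lfloor x/\Delta+1/2\rfloor$, $\sigma\ge0$, and all noise variables are independent. A passive optical system cannot subtract or create light, so the masks must be non-negative and must share the available flux. In particular, the signal cannot be amplified to overcome the step $\Delta$.

Bohra and Rajwade [1] bounded the error of a convex estimator based on the Anscombe transform, using dense Bernoulli masks as in [2, 3]. They announce an extension to uniformly quantized counts, and leave lower bounds for future work. We ask how small the error under quantization can be made if both their estimator and their masks may be replaced.

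Earlier minimax results for Poisson data [3, 4, 5] concern unquantized counts and prescribed types of operators. Quantized compressed sensing with dither is studied in [6, 7, 8]. The decay of the noiseless error as (degrees of freedom)$/N$ is known from [8, 9], and a transition between noisy and noiseless rates is known for logistic regression [10]. These works use signed measurements with no flux constraint. For quanta image sensors, [11, 12] study thresholded Poisson counts and the choice of threshold. We know of no earlier minimax bound for (1) over all physical operators.

Our estimator uses the mean response of a detector,

$$\psi(x)=\mathbb E\,Q(\mathrm{Poisson}(x)+\eta),\qquad \Psi(x)=\int_0^x\psi(t)\,dt.$$

Since $\psi$ is non-decreasing, the following problem is convex:

$$\min_{X}\ \sum_i\big[\Psi(\langle A_i,X\rangle)-z_i\langle A_i,X\rangle\big]+\gamma\|X\|_*\quad\text{subject to}\quad 0\le X_{jk}\le\kappa\Lambda.\tag{2}$$

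Here $\|\cdot\|_*$ is the nuclear norm and $\kappa\Lambda$ is a known bound on the entries. The data term is the matching loss [13] of $\psi$.

Under the assumptions in the abstract, made precise in Section 3, our contributions are:

1. A lower bound for every estimator and every non-adaptive physical operator, however many detectors it has.
2. A matching upper bound for (2), with no logarithmic gap. Neither the operator nor $\gamma$ depends on the rank.
3. The minimax error when the total intensity is known exactly and $\Lambda\le1$. It can be smaller by a factor of order $\sqrt\Delta$ in squared error.

## 2. LINEAR SENSING OPERATOR

An operator is *admissible* if its masks are entrywise non-negative and $\sum_i(A_i)_{jk}\le1$ for every pixel $(j,k)$. These are the non-negativity and flux-preservation conditions of [1]. The operator may be random, provided that it is independent of $M$. It is known to the estimator.

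Let $m=d_1d_2$, let $I$ be the nominal intensity, and put

$$\Lambda=I/m,\qquad N_*=\min(N,\ I/\Delta).$$

Our construction uses $n=\max(1,\lfloor N_*/C_0\rfloor)$ detectors, where $C_0$ is a large constant. The other masks are zero.

1. Assign each pixel independently and uniformly to one of $n$ cells. Let $S_i$ be the indicator matrix of cell $i$.
2. Retain each pixel independently with probability $1/2$. Let $H_i$ indicate the retained pixels of cell $i$.
3. Set $A_i=g_iH_i$ if cell $i$ has at most $2m/n$ pixels, and $A_i=0$ otherwise.

In the *random-gain operator*, the gains $g_i$ are independent and uniform on $[1/2,1]$. In the *tuned operator*, they all equal one number $g\in[1/2,1]$ for which $gI/(2n)$ lies in the set of thresholds

$$\mathcal T=\{(k+\tfrac12)\Delta:k\in\mathbb Z\}.$$

If there is no such number, take $g=1$. Both operators are admissible because the cells are disjoint. Sparse masks were used for Poisson compressed sensing in [14].

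## 3. THEORETICAL RESULTS

Throughout, $2\le r\le d_1\le d_2=d$ and $\Delta\ge8$. Fix $\kappa\ge4$ and a failure probability $\alpha\in(0,1/2)$. All constants are positive and depend only on $\kappa$ and $\alpha$. The signal class is

$$\mathcal M=\{M:\ \operatorname{rank}M\le r,\ \ 0\le M_{jk}\le\kappa\Lambda,\ \ \|M\|_{1,1}\ge I\},$$

where $\|M\|_{1,1}$ is the sum of the entries. On this class, $\|M\|_F^2\asymp m\Lambda^2$. Define

$$s^2=\sigma^2+\frac I{N_*},\qquad \tau_k=s+\Lambda+\frac{kd\Delta}{N_*},\qquad \mathcal E=\min\big\{m\Lambda^2,\ rd\,(s^2+\Delta\tau_r)\big\}.\tag{3}$$

We first bound the information in one quantized count, and then state the results for matrices.

**Theorem 3.1.** *Let $q(x)$ be the distance from $x$ to $\mathcal T$. The Fisher information about $x>0$ in $Q(\mathrm{Poisson}(x)+\eta)$ satisfies*

$$J(x)\le\frac{C}{x+\sigma^2+q(x)^2}.$$

**Theorem 3.2.** *Let $\Lambda\le\Delta$ and $N\ge rd$. For every admissible operator and every estimator $\widehat M$, there is $M\in\mathcal M$ with*

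$$\mathbb P\big(\|\widehat M-M\|_F^2\ge c\,\mathcal E\big)\ge1-\alpha.$$

**Theorem 3.3.** *There are constants $C_0,C_1,C_2$ with the following property. Let $\Lambda\le\Delta$ and $N\ge C_1rd$. Use the random-gain operator, and let $M^\star$ solve (2) with $\gamma=C_2\sqrt{d\,\tau_1(\tau_1+\Delta)}$. Then for each $M\in\mathcal M$,*

$$\mathbb P\big(\|M^\star-M\|_F^2\le C\,\mathcal E\big)\ge1-\alpha.$$

**Theorem 3.4.** *Let $\Lambda\le1$, and restrict $\mathcal M$ to matrices with $\|M\|_{1,1}=I$. Then Theorems 3.2 and 3.3 hold with $\mathcal E$ replaced by*

$$\mathcal E_0=\min\{m\Lambda^2,\ rd\,s^2\},$$

*where the upper bound uses the tuned operator and $\gamma=C_2\sqrt d\,(s+\Delta)$.*

**Remarks:**

1. The proofs are in the supplemental material after the references. Probabilities refer to both the operator and the noise. We do not claim that one draw of the operator works for all matrices at once.
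2. Before it is capped at $m\Lambda^2$, the rate is
$$rd\,s^2+rd\,\Delta s+\frac{(rd\Delta)^2}{N_*}+rd\,\Delta\Lambda.$$
The first term is the cost of shot and read-out noise. The second arises because, for $s\le\Delta$, only a fraction of order $s/\Delta$ of the detectors lie within a noise width of a threshold. The third is the resolution limit of $N_*$ quantizers. The fourth comes from perturbations confined to a few rows.
3. The rate stops improving at $N=I/\Delta$. With more detectors available, it remains optimal to pool pixels until each detector in use receives on the order of $\Delta$ photons.
4. If $\sigma=0$, $N\ge I/\Delta$ and $rd\Delta^{3/2}\le I\le m\sqrt\Delta$, then $\mathcal E\asymp\min\{m\Lambda^2,rd\Delta^{3/2}\}$. Adding Gaussian dither with $\sigma=\Delta$ raises $\Delta^{3/2}$ to $\Delta^2$.
5. In the experiments of [1], the constraint $\|M\|_{1,1}=I$ had little effect on the *estimator*. Theorem 3.4 shows that under quantization the same knowledge changes the rate when it is used in the *operator*.
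6. If all mask entries are at most $1/N$, as in [1], the conclusion of Theorem 3.2 holds with $\min\{m\Lambda^2,rdI\}$ in place of $\mathcal E$. This is true for all $\Lambda$ and $N$, even with known intensity. It parallels the sparse bound of [4].

## 4. PHOTON BUDGETS

We illustrate the theorems for $d\times d$ matrices with $I\le d^2\Delta$ and $N\ge\max(I/\Delta,C_1rd)$. The middle column gives the order of $\|\widehat M-M\|_F^2/\|M\|_F^2$, to be capped at one. The last column gives the intensity at which that expression reaches order one.

| Setting | Squared relative error | Intensity |
|---|---|---|
| Masks of [1], any estimator | at least $rd^3/I$ | at least $rd^3$ |
| Best operator, $\sigma=\Delta$ | $rd^3\Delta^2/I^2$ | $r^{1/2}d^{3/2}\Delta$ |
| Best operator, $\sigma=0$ | $\dfrac{rd^3\Delta^{3/2}}{I^2}+\dfrac{r^2d^4\Delta^3}{I^3}+\dfrac{rd\Delta}{I}$ | $r^{1/2}d^{3/2}\Delta^{3/4}+r^{2/3}d^{4/3}\Delta$ |
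| Best operator, $\sigma=0$, known $I\le d^2$ | $rd^3\Delta/I^2$ | $r^{1/2}d^{3/2}\Delta^{1/2}$ |

When $r\Delta\ll d$, the last three intensities lie inside the ranges covered by the theorems. For fixed $r$ and $\Delta$, the optimal photon budget grows as $d^{3/2}$, whereas the dense masks need at least order $d^3$.

## 5. CONCLUSION

For matrices with bounded entries at low light, (3) is the minimax squared error under uniform quantization, and a convex estimator attains it. The case $\Lambda>\Delta$, nearly low-rank matrices and adaptive operators are not treated here.

## 6. REFERENCES

[1] P. Bohra and A. Rajwade, "Poisson low-rank matrix recovery using the Anscombe transform."

[2] M. Raginsky, R. Willett, Z. Harmany, and R. Marcia, "Compressed sensing performance bounds under Poisson noise," *IEEE Trans. Signal Process.*, 2010.

[3] Y. Cao and Y. Xie, "Poisson matrix recovery and completion," *IEEE Trans. Signal Process.*, 2016.

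[4] X. Jiang, G. Raskutti, and R. Willett, "Minimax optimal rates for Poisson inverse problems with physical constraints," arXiv:1403.6532.

[5] A. McRae and M. Davenport, "Low-rank matrix completion and denoising under Poisson noise," arXiv:1907.05325.

[6] C. Xu and L. Jacques, "Quantized compressive sensing with RIP matrices: The benefit of dithering," arXiv:1801.05870.

[7] H. C. Jung, J. Maly, L. Palzer, and A. Stollenwerk, "Quantized compressed sensing by rectified linear units," *IEEE Trans. Inf. Theory*, 2021.

[8] J. Chen and M. Yuan, "Optimal quantized compressed sensing via projected gradient descent," preprint, 2024.

[9] V. Goyal, M. Vetterli, and N. Thao, "Quantized overcomplete expansions in $\mathbb R^N$: Analysis, synthesis, and algorithms," *IEEE Trans. Inf. Theory*, 1998.

[10] D. Hsu and A. Mazumdar, "On the sample complexity of parameter estimation in logistic regression with normal design," *COLT*, 2024.

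[11] F. Yang, Y. Lu, L. Sbaiz, and M. Vetterli, "Bits from photons: Oversampled image acquisition using binary Poisson statistics," *IEEE Trans. Image Process.*, 2012.

[12] O. Elgendy and S. Chan, "Optimal threshold design for quanta image sensor," *IEEE Trans. Comput. Imaging*, 2018.

[13] P. Auer, M. Herbster, and M. Warmuth, "Exponentially many local minima for single neurons," *NIPS*, 1995.

[14] M. Raginsky, S. Jafarpour, Z. Harmany, R. Marcia, R. Willett, and R. Calderbank, "Performance bounds for expander-based compressed sensing in Poisson noise," *IEEE Trans. Signal Process.*, 2011.

[15] L. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," arXiv:1902.02890.

[16] E. Aras, K.-Y. Lee, A. Pananjady, and T. Courtade, "A family of Bayesian Cramér-Rao bounds, and inequalities for log-concave priors," *ISIT*, 2019.

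[17] J. Duchi and M. Wainwright, "Distance-based and continuum Fano inequalities with applications to statistical estimation," preprint, 2013.

[18] S. Negahban and M. Wainwright, "Estimation of (near) low-rank matrices with noise and high-dimensional scaling," *Ann. Statist.*, 2011.

[19] S. Mendelson, "Learning without concentration," *J. ACM*, 2015.

[20] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[21] A. Bandeira and R. van Handel, "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," *Ann. Probab.*, 2016.

[22] D. Dubhashi and D. Ranjan, "Balls and bins: A study in negative dependence," *Random Structures & Algorithms*, 1998.

## SUPPLEMENTAL MATERIAL

We use one elementary fact repeatedly. If $x$ is uniform on an interval of length at least $\Delta/16$, and $\varphi\ge0$ has period $\Delta$, then covering the interval by periods gives

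$$\mathbb E\varphi(x)\le\frac{17}{\Delta}\int_0^\Delta\varphi.\tag{4}$$

### A. Proof of Theorem 3.1

Let $y\sim\mathrm{Poisson}(x)$, $w=y+\eta$ and $z=Q(w)$. For every Borel set $B$,

$$\frac{d}{dx}\mathbb P(w\in B)=\mathbb P(w+1\in B)-\mathbb P(w\in B)=\mathbb E[U\mathbf 1_B(w)].$$

Here $U$ may be either of the centered variables

$$U_1=y/x-1,\qquad U_2=e^{\eta/\sigma^2-1/(2\sigma^2)}-1\quad(\text{if }\sigma>0).$$

Thus $J=\mathbb E(\mathbb E[U\mid z])^2\le\mathbb EU^2$. Let $F=\{z\ne Q(x)\}$. If $\mathbb P(F)\le1/2$, then $\mathbb EU=0$ and Cauchy–Schwarz give

$$J\le\mathbb E[U^2\mathbf 1_F]+\frac{(\mathbb E[U\mathbf 1_F])^2}{1-\mathbb P(F)}\le2\,\mathbb E[U^2\mathbf 1_F].\tag{5}$$

*Case $a^2:=x+\sigma^2\ge1$.* Take $U_1$ if $x\ge\sigma^2$, and $U_2$ otherwise. In both cases $\mathbb EU^4\le C/a^4$, so $J\le C/a^2$. This suffices if $q(x)\le2a$.

Otherwise, $\mathbb E(w-x)^4=3a^4+x\le4a^4$ gives $\mathbb P(F)\le4a^4/q(x)^4\le1/4$. By (5) and Cauchy–Schwarz, $J\le C/q(x)^2$.

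*Case $a<1$.* It suffices to prove $J\le C/\Delta^2$. Now $F\subseteq\{|w|\ge\Delta/2\}$, so $\mathbb P(F)\le8/\Delta^2$. Since $U^2\le(U+1)^2+1$, it remains by (5) to bound $\mathbb E[(U+1)^2\mathbf 1_F]$.

Put $\beta=\mathbb P(|\eta|\ge\Delta/4)$. If $\sigma=0$, then $\beta=0$. Otherwise, $\Delta\ge8$ gives

$$e^{1/\sigma^2}\beta\le2e^{-\Delta^2/(64\sigma^2)}\le C/\Delta^2.$$

If $\sigma=0$ or $x\ge e^{-1/\sigma^2}$, we separate $y=1$ from $y\ge2$:

$$\mathbb E[(U_1+1)^2\mathbf 1_F]\le\frac\beta x+\frac4{x^2\Delta^2}\mathbb E[y^2w^2;\,y\ge2]\le\frac C{\Delta^2}.$$

If $x<e^{-1/\sigma^2}$, we change the Gaussian measure and separate $y=0$ from $y\ge1$:

$$\mathbb E[(U_2+1)^2\mathbf 1_F]\le e^{1/\sigma^2}\,\mathbb P(|w+2|\ge\Delta/2)\le e^{1/\sigma^2}\Big(\beta+\frac{Cx}{\Delta^2}\Big)\le\frac C{\Delta^2}.\qquad\blacksquare$$

### B. Proofs of the lower bounds

We bound the error under a prior that does not depend on the operator, so we may condition on the operator. Summing Fisher information over the outputs of a channel follows [15]. Passing to mutual information by a log-Sobolev inequality follows [16].

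**The prior.** Let $r'=\lfloor r/2\rfloor$, $D=r'd$ and $\ell_0=\lfloor d_1/(2r')\rfloor$. Choose an integer $1\le\ell\le\ell_0$ and an amplitude $0<\epsilon\le\Lambda/2$.

Fix $r'$ disjoint groups of $\ell$ pairs of rows. Draw $\omega=(\omega_1,\dots,\omega_{r'})$ uniformly from $[-1,1]^D$, with $\omega_j\in\mathbb R^d$. Each pair in group $j$ receives an independent random sign $u$, and its two rows in a matrix $X$ are $u\omega_j$ and $-u\omega_j$. All other rows of $X$ are zero. Set

$$M=\vartheta\Lambda\mathbf 1+\epsilon X,\qquad\vartheta\sim\mathrm{Unif}[2,3],$$

where $\mathbf 1$ is the all-ones matrix. Then $M\in\mathcal M$. The chosen rows contain $m'=2\ell D$ pixels, and $m'\ge m/2$ when $\ell=\ell_0$.

Reveal $\vartheta$ and the signs to the estimator. Let $\mathcal I$ be the conditional mutual information between $\omega$ and $z$. Orthogonal projection of $\widehat M$ onto the affine family parametrized by $\omega$ yields $\widehat\omega$ with

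$$\|\widehat M-M\|_F^2\ge2\ell\epsilon^2\|\widehat\omega-\omega\|_2^2.$$

A ball of radius $\theta\sqrt D$ has prior mass at most $(3\theta)^D$. For $\theta<1/3$, the continuum Fano inequality [17] therefore gives

$$\mathbb P\big(\|\widehat\omega-\omega\|_2\le\theta\sqrt D\big)\le\frac{\mathcal I+\log2}{D\log(1/(3\theta))}.$$

Taking $\theta$ to be a small constant, we obtain

$$\mathcal I\le CD\quad\Longrightarrow\quad\mathbb P\big(\|\widehat M-M\|_F^2\ge c\,\epsilon^2m'\big)\ge1-\alpha.\tag{6}$$

**One detector.** Discard zero masks. Let $\mu_i=\Lambda\|A_i\|_{1,1}$, and let $a_i$ be the sum of $A_i$ over the chosen rows. Admissibility gives $\sum_i\mu_i\le I$ and $\sum_ia_i\le m'$.

The Poisson mean is $x_i=\vartheta\mu_i+\langle e_i,\omega\rangle$, where the vector $e_i$ depends on the signs. Put $b_i=\|e_i\|_2$. Since mask entries lie in $[0,1]$,

$$b_i\le\|e_i\|_1\le\epsilon a_i\le\mu_i/2,\qquad \mathbb E\,b_i^2\le\epsilon^2a_i\max_{j,k}(A_i)_{jk}\le\epsilon^2a_i.\tag{7}$$

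The second chain uses the independence of the signs and $(a-a')^2\le a^2+a'^2$ for $a,a'\ge0$.

For fixed signs, let $\mathcal I_i$ be the information between $\omega$ and $z_i$ given $\vartheta$. The outputs are independent given $M$, so $\mathcal I\le\sum_i\mathbb E\,\mathcal I_i$. Call detector $i$ *faint* if $\mu_i\le\Delta/16$, and *bright* otherwise. Define

$$v_0(\mu)=\sigma^2+\max(\mu,\Delta),\qquad v(\mu)=v_0(\mu)+\Delta\sqrt{v_0(\mu)}.$$

**Lemma B.1.** *Every detector satisfies $\mathcal I_i\le C\min\{b_i^2/v(\mu_i),\ b_i/\Delta\}$. A faint detector also satisfies $\mathcal I_i\le Cb_i^2/\Delta^2$.*

*Proof.* The uniform measure on the cube is a coordinatewise Lipschitz image of Gaussian measure. It therefore satisfies $\operatorname{Ent}f\le C\,\mathbb E(\|\nabla f\|_2^2/f)$ with an absolute constant. Apply this to $f(\omega)=\mathbb P(z_i=k\Delta\mid\omega,\vartheta)$, sum over $k$, and average over $\vartheta$:

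$$\mathcal I_i\le Cb_i^2\,\mathbb EJ(x_i).\tag{8}$$

For a faint detector, $x_i\le\Delta/4$. Theorem 3.1 then gives $\mathcal I_i\le Cb_i^2/(\sigma^2+\Delta^2)$. All three claims follow, because $v(\mu_i)\le C(\sigma^2+\Delta^2)$ and $b_i\le\Delta$.

For a bright detector, put $s_i^2=\mu_i+\sigma^2$. Given $\omega$, the mean $x_i\ge\mu_i$ is uniform on an interval of length $\mu_i$. Theorem 3.1, (4) and (8) give

$$\mathcal I_i\le\frac{Cb_i^2}{s_i^2+\Delta s_i}\le\frac{Cb_i^2}{v(\mu_i)}.$$

If $b_i\le s_i$, this also gives $\mathcal I_i\le Cb_i/\Delta$.

Suppose $b_i>s_i$. Given $\vartheta$, the variable $y_i+\eta_i-\vartheta\mu_i$ has fourth moment at most $Cb_i^4$. The output $z_i$ is determined by the bits $\mathbf 1\{y_i+\eta_i\ge t\}$, $t\in\mathcal T$. Each bit differs from $\mathbf 1\{\vartheta\mu_i\ge t\}$ with probability at most $Cb_i^4/(t-\vartheta\mu_i)^4$. A Bernoulli($p$) variable has entropy at most $2\sqrt p$. Hence, by subadditivity of entropy and (4),

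$$\mathcal I_i\le C\,\mathbb E\sum_{t\in\mathcal T}\min\Big\{1,\frac{b_i^2}{(t-\vartheta\mu_i)^2}\Big\}\le\frac{Cb_i}\Delta.\qquad\blacksquare$$

**Proof of Theorem 3.2.** We apply (6) with three choices of $(\ell,\epsilon)$.

*(a) Noise terms.* Take $\ell=\ell_0$. Both $v(\mu)$ and $\mu/v(\mu)$ are non-decreasing, so

$$\frac{\mu}{v(\mu)}\le\frac{\mu+I/N}{v(I/N)},\qquad\text{where } v(I/N)=s^2+\Delta s.$$

By (7) and Lemma B.1,

$$\mathcal I\le\frac{C\epsilon^2}\Lambda\sum_i\frac{\mu_i}{v(\mu_i)}\le\frac{C\epsilon^2m}{s^2+\Delta s}.$$

The choice $\epsilon^2=\min\{\Lambda^2/4,\ D(s^2+\Delta s)/m\}$ gives the lower bound $c\min\{m\Lambda^2,\ rd(s^2+\Delta s)\}$.

*(b) Few rows.* Take $\epsilon=\Lambda/2$ and $\ell=\min(\ell_0,\lfloor\Delta/\Lambda\rfloor)$. Then $\mathcal I\le C\epsilon m'/\Delta\le CD$. This gives the lower bound $c\min\{m\Lambda^2,\ rd\Delta\Lambda\}$.

*(c) Resolution.* If $N_*<rd$, then $I<rd\Delta$, and (b) already gives $cm\Lambda^2$. Otherwise take $\ell=\ell_0$. There are at most $16N_*$ bright detectors. Lemma B.1, (7) and Cauchy–Schwarz give

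$$\mathcal I\le\frac{C\epsilon^2m}{\Delta^2}+\frac{C\epsilon\sqrt{mN_*}}\Delta.$$

For $\epsilon^2=\min\{\Lambda^2/4,\ (D\Delta)^2/(mN_*)\}$, this is at most $CD$. We obtain the lower bound $c\min\{m\Lambda^2,\ (rd\Delta)^2/N_*\}$.

The largest of the three bounds is at least $c\,\mathcal E$. $\blacksquare$

**Lower bounds in Theorem 3.4 and Remark 6.** Set $\vartheta=1$ and $\ell=\ell_0$. Paired rows cancel, so $\|M\|_{1,1}=I$. Theorem 3.1 implies $J(x)\le C/v_0(x)$, because either $x\ge\Delta/4$ or $q(x)\ge\Delta/4$. Since $x_i\ge\mu_i/2$, (8) gives $\mathcal I_i\le Cb_i^2/v_0(\mu_i)$. Step (a), with $v_0$ in place of $v$, now gives $c\,\mathcal E_0$.

If all mask entries are at most $1/N$, then (7) gives

$$\mathcal I\le C\sum_i\frac{\epsilon^2a_i}{N\mu_i}\le\frac{C\epsilon^2}\Lambda.$$

Taking $\epsilon^2=\min(\Lambda^2/4,D\Lambda)$ proves Remark 6. $\blacksquare$

### C. Proofs of the upper bounds

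The argument combines restricted strong convexity [18] with truncation in the spirit of [19]. Besides symmetrization, contraction and Sudakov's inequality [20], we use two published facts.

- **Operator norm** [21]. Suppose a $d_1\times d_2$ matrix has independent centered entries, each of variance at most $v$ and magnitude at most $b$. Its expected operator norm is at most $C(\sqrt{dv}+b\sqrt{\log d})$.
- **Negative association** [22]. Suppose items are assigned independently to cells. Non-decreasing functions of the contents of distinct cells are then negatively associated. If they are bounded, their sum obeys the Chernoff bounds for independent variables.

**Conventions.** Every feasible matrix has squared error at most $\kappa^2m\Lambda^2$. If $N_*<C_1rd$, then $I<C_1rd\Delta$, so $m\Lambda^2\le C_1rd\Delta\Lambda$. Both upper bounds then hold trivially.

Assume therefore that $N_*\ge C_1rd$, with $C_1\ge2C_0$, and put $\lambda=I/n$. Then

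$$\frac{C_1rd}{2C_0}\le\frac{N_*}{2C_0}\le n\le\frac m{C_0},\qquad\lambda\ge C_0\Delta\ge C_0\Lambda,\qquad s^2\le\lambda+\sigma^2\le2C_0s^2.$$

We choose $C_0$ first, depending only on $\kappa$. We then choose $C_2$, a further constant $K$, and $C_1$, in this order. The constants $c,C$ below do not depend on $K$ or $C_1$.

Extend $\psi$ by the constant $\psi(0)$ on the negative axis. For $x\ge0$ we have $|\psi(x)-x|\le\Delta/2$. Thus $0\le\psi(b)-\psi(a)\le b-a+\Delta$ for all real $a\le b$.

**Lemma C.1.** *Let $a\ge\Delta/\sqrt d$ and $R=a+\Delta$. Suppose that, given $H=(H_i)$, the variables $L_i\ge0$ are independent and satisfy $\mathbb E[L_i\mid H]\le Ca$ and $\mathbb E[L_i^{12}\mid H]\le CaR^{11}$. Then, for independent random signs $\varepsilon_i$,*

$$\mathbb E\Big\|\sum_i\varepsilon_iL_iH_i\Big\|_{\rm op}\le C\sqrt{daR}.$$

*Proof.* Put $p=a/R\ge1/(2\sqrt d)$. By Markov's inequality,

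$$\mathbb P(L_i>xR\mid H)\le\min\{1,\ Cp/x,\ Cp/x^{12}\}.$$

Let $W_i$ be i.i.d. with exactly this tail, independent of $H$. Then $\mathbb EW_i^2\le CaR$ and $\mathbb EW_i^{10}\le CR^{10}$. By quantile coupling and contraction, we may replace $L_i$ by $W_i$.

Given $(\varepsilon_i,W_i)_i$, the matrix $\sum_i\varepsilon_iW_iH_i$ has i.i.d. entries. They have mean $\frac1{2n}\sum_i\varepsilon_iW_i$, second moment at most $\frac1n\sum_iW_i^2$, and magnitude at most $\max_iW_i$. Separate the mean and apply the operator norm bound. The expected norm is at most

$$C\sqrt{maR/n}+C\sqrt{daR}+CR\,n^{1/10}\sqrt{\log d}.$$

Since $d\le n\le d^2$ and $d^{1/5}\sqrt{\log d}\le C\sqrt{dp}$, the claim follows. $\blacksquare$

Fix $M$. In the rest of this section, write

$$\bar\mu=\|M\|_{1,1}/n\in[\lambda,\kappa\lambda],\qquad\mu_i=\langle H_i,M\rangle,\qquad x_i=\langle A_i,M\rangle\le2\kappa\lambda.$$

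Call cell $i$ *regular* if it has at most $2m/n$ pixels and $|\langle S_i,M\rangle-\bar\mu|\le6\kappa\sqrt{\Lambda\lambda}$. Call it *good* if in addition $|\mu_i-\bar\mu/2|\le10\kappa\sqrt{\Lambda\lambda}$. For large $C_0$, good cells satisfy $\mu_i\ge\lambda/4\ge8\Delta$. For $\rho>0$, define

$$\mathcal C=\{X:\ 0\le(M+X)_{jk}\le\kappa\Lambda,\ \ \|X\|_F=\rho,\ \ \|X\|_*\le6\sqrt r\rho\}.$$

**Lemma C.2.** *Let $T\ge4(\kappa\Lambda+\rho/\sqrt n)$, and suppose that $rdT^2/\rho^2$ is at most a small enough constant. With probability at least $1-\alpha/3$ over the cells $S=(S_i)$, every $X\in\mathcal C$ satisfies*

$$\sum_i\mathbb E\big[\mathbf 1\{i\text{ good}\}\min(\langle H_i,X\rangle^2,T^2)\ \big|\ S\big]\ge c\rho^2.$$

*Proof.* Let $X_i$ be the restriction of $X$ to cell $i$. Given $S$, the variable $\delta=\langle H_i,X\rangle$ is an affine function of independent signs. Hence $\mathbb E\delta^4\le3(\mathbb E\delta^2)^2$ and $\mathbb E\delta^2\ge\|X_i\|_F^2/4$. By the Paley–Zygmund inequality, $\delta^2\ge\|X_i\|_F^2/16$ with probability at least $3/16$.

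In a regular cell, $\mu_i$ has conditional variance at most $\kappa^2\Lambda\lambda/2$. Such a cell therefore fails to be good with probability at most $1/98$. Consequently the sum in the lemma is at least $V(X)/96$, where

$$V(X)=\sum_{i\text{ regular}}\min(\|X_i\|_F^2,T^2).$$

Fix $X\in\mathcal C$, and condition on a given pixel lying in cell $i$. By Markov's and Chebyshev's inequalities:

- $\|X_i\|_F>T$ has probability at most $(\kappa^2\Lambda^2+\rho^2/n)/T^2\le1/16$;
- the cell has more than $2m/n$ pixels with probability at most $2n/m\le1/16$;
- the other regularity condition fails with probability at most $1/18$, because $\langle S_i,M\rangle-\bar\mu$ has second moment at most $2\kappa^2\Lambda\lambda$.

Summing over pixels with weights $X_{jk}^2$ gives $\mathbb EV(X)\ge3\rho^2/4$.

Write $V=V_1-V_2$. Here $V_1$ sums $\min(\|X_i\|_F^2,T^2)$ over the cells with $\langle S_i,M\rangle\ge\bar\mu-6\kappa\sqrt{\Lambda\lambda}$. The sum $V_2$ runs over those of these cells that violate one of the two upper limits in the definition of regularity. In both sums, term $i$ is a non-decreasing function of cell $i$ with values in $[0,T^2]$. Both means are at most $\rho^2$. Negative association gives

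$$\mathbb P(V(X)<\rho^2/2)\le2e^{-c\rho^2/T^2}.$$

The Gaussian width of $\mathcal C$ is at most $12\rho\sqrt{rd}$. By Sudakov's inequality, $\mathcal C$ contains a $\rho/5$-net of size at most $e^{Crd}$. A union bound gives $V\ge\rho^2/2$ on this net with probability at least $1-\alpha/3$. Finally, $\sqrt V$ is 1-Lipschitz in the Frobenius norm, so $V\ge\rho^2/4$ on $\mathcal C$. $\blacksquare$

**Reduction to a curvature bound.** Put $\xi_i=z_i-\psi(x_i)$ and $G=\sum_i\xi_iA_i$. Moving from $M$ to $M+X$ changes the data term of (2) by $B(X)-\langle G,X\rangle$, where

$$B(X)=\sum_{i:\,A_i\ne0}B_i(\langle H_i,X\rangle),\qquad B_i(\delta)=\Psi(x_i+g_i\delta)-\Psi(x_i)-\psi(x_i)g_i\delta\ge0.$$

Since $M$ has rank at most $r$, decomposability of the nuclear norm [18] gives

$$\|M+X\|_*-\|M\|_*\ge\|X\|_*-2\sqrt{2r}\,\|X\|_F.$$

Suppose that $\gamma\ge2\|G\|_{\rm op}$ and $\|M^\star-M\|_F>\rho$. Let $M+X$ be the point at distance $\rho$ from $M$ on the segment to $M^\star$. By convexity, its objective value is at most that of $M$. Thus $B(X)+\frac\gamma2\|X\|_*\le3\gamma\sqrt r\rho$, and so

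$$X\in\mathcal C\qquad\text{and}\qquad B(X)\le3\gamma\sqrt r\rho.\tag{9}$$

We will show that no such $X$ exists. Let $[\delta]_T$ denote $\delta$ clipped to $[-T,T]$, and set

$$f_i(\delta)=\mathbf 1\{i\text{ good}\}B_i([\delta]_T),\qquad L_i=\mathbf 1\{i\text{ good}\}\big(\psi(x_i+T)-\psi(x_i-T)\big).$$

Then $B(X)\ge F(X):=\sum_if_i(\langle H_i,X\rangle)$. Each $f_i$ vanishes at zero and is $L_i$-Lipschitz, with $L_i\le2T+\Delta$. Given $S$, the pairs $(H_i,g_i)$ are independent. Symmetrization and contraction therefore give

$$\mathbb E\sup_{X\in\mathcal C}\big|F(X)-\mathbb E[F(X)\mid S]\big|\le24\sqrt r\rho\ \mathbb E\Big\|\sum_i\varepsilon_iL_iH_i\Big\|_{\rm op}.\tag{10}$$

**Proof of Theorem 3.3.** Write $\tau=\tau_r$, and take

$$\rho^2=Krd\,\tau(\tau+\Delta),\qquad T=\tau_1+4(\kappa\Lambda+\rho/\sqrt n).$$

Since $N_*\le m\Lambda/\Delta$, we have

$$T\ge\tau_1\ge\Lambda+\frac{d\Delta^2}{m\Lambda}\ge\frac{\Delta}{\sqrt d}.$$

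Also $(rd\Delta)^2/n\le Crd\Delta\tau\le C\rho^2/K$. Therefore

$$rd\,T(T+\Delta)\le C\Big[rd\,\tau(\tau+\Delta)+\frac{rd}n\rho^2+\frac{rd\Delta}{\sqrt n}\rho\Big]\le C\big(K^{-1/2}+C_1^{-1}\big)\rho^2.\tag{11}$$

In particular, Lemma C.2 applies for large $K$ and $C_1$.

*The gradient.* Condition on $S$ and $H$, and suppose $A_i\ne0$. Let $\zeta_i=y_i+\eta_i-x_i$. For every value of $g_i$, we have $\mathbb E|\zeta_i|^{12}\le Cs^{12}$. The output $z_i$ differs from $Q(x_i)$ only if $|\zeta_i|\ge q(x_i)$, and then by at most $|\zeta_i|+\Delta$. Hence

$$\mathbb E|\xi_i|\le2\,\mathbb E|z_i-Q(x_i)|\le Cs+C\Delta\,\mathbb E\min\{1,s^2/q(g_i\mu_i)^2\}\le Cs.$$

The last step uses (4) if $\mu_i>\Delta/4$, and $q(g_i\mu_i)\ge\Delta/4$ otherwise. Moreover, $|\xi_i|\le|\zeta_i|+\Delta$ implies

$$|\xi_i|^{12}\le(2\Delta)^{11}|\xi_i|+(2|\zeta_i|)^{12}.$$

The variables $g_i\xi_i\mathbf 1\{A_i\neq0\}$ are conditionally independent and centered. The proof of Lemma C.1 is unchanged if we condition on $(S,H)$ in place of $H$. Symmetrization and that lemma, with $a=\tau_1$, give

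$$\mathbb E\|G\|_{\rm op}\le C\sqrt{d\,\tau_1(\tau_1+\Delta)}.$$

For large $C_2$, it follows that $\gamma\ge2\|G\|_{\rm op}$ with probability at least $1-\alpha/3$.

*The mean curvature.* For $\nu\ge4\Delta$, averaging over the gain gives

$$\mathbb E\,\psi'(g_i\nu)=\frac2\nu\big(\psi(\nu)-\psi(\nu/2)\big)\ge1-\frac{2\Delta}\nu\ge\frac12.$$

Let $i$ be good and $\delta\ge-\mu_i$. Then $\mu_i+\theta\delta\ge4\Delta$ for $0\le\theta\le1/2$, so Taylor's formula yields

$$\mathbb E_{g_i}B_i(\delta)\ge\frac{\delta^2}4\int_0^{1/2}(1-\theta)\,\mathbb E\,\psi'\big(g_i(\mu_i+\theta\delta)\big)\,d\theta\ge\frac3{64}\delta^2.$$

This applies to $\delta=[\langle H_i,X\rangle]_T$, because $M+X$ is non-negative. On the event of Lemma C.2, we therefore have $\mathbb E[F(X)\mid S]\ge c\rho^2$ for all $X\in\mathcal C$.

*The fluctuations.* For good $i$,

$$\mathbb E_{g_i}L_i=\int_{-T}^T\frac2{\mu_i}\big(\psi(\mu_i+t)-\psi(\mu_i/2+t)\big)\,dt\le4T.$$

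Together with $L_i\le2T+\Delta$, this verifies the hypotheses of Lemma C.1 with $a=T$, again conditionally on $(S,H)$. Apply Markov's inequality to (10). With total failure probability at most $\alpha$, we obtain both $\gamma\ge2\|G\|_{\rm op}$ and

$$B(X)\ge c\rho^2-C\rho\sqrt{rd\,T(T+\Delta)}\qquad\text{for all }X\in\mathcal C.$$

By (11), the right side is at least $c\rho^2/2$ for large $K$ and $C_1$. Since $\gamma\sqrt r\le C_2\rho/\sqrt K$, this rules out (9) for large $K$. Hence $\|M^\star-M\|_F\le\rho$.

Finally, $\tau-s\le2\Delta$ implies $\tau(\tau+\Delta)\le C(s^2+\Delta\tau)$. Together with the trivial bound $\kappa^2m\Lambda^2$, this proves the theorem. $\blacksquare$

**Upper bound in Theorem 3.4.** Now $\bar\mu=\lambda$. Since $\lambda\ge4\Delta$, the tuned gain exists, and $t_0=g\lambda/2$ is a threshold. Take

$$\rho^2=Krds^2,\qquad T=8\kappa s.$$

For $C_1\ge2KC_0$, we have $\rho/\sqrt n\le s$. Since also $\Lambda\le1\le s$, Lemma C.2 applies for large $K$.

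Put $s_0^2=\lambda+\sigma^2$. For good $i$ and $|\delta|\le T$, the point $x_i+g\delta$ lies within $18\kappa s_0$ of $t_0$, because $\Lambda\le1$. Let $x\ge0$ be any point in this range, and let $w=y+\eta$ with $y\sim\mathrm{Poisson}(x)$. Then

$$\psi'(x)=\mathbb E[Q(w+1)-Q(w)]=\Delta\sum_{t\in\mathcal T}\mathbb P(t-1\le w<t).$$

Every threshold $t$ within $s_0$ of $t_0$ contributes probability at least $c/s_0$:

- If $\sigma^2\le\lambda$, then $x\asymp\lambda$ for large $C_0$. On the event $|\eta|\le\sigma$, the interval $[t-1-\eta,\,t-\eta)$ contains a positive integer within $40\kappa\sqrt\lambda$ of $x$. By Stirling's formula, its Poisson probability is at least $c/\sqrt\lambda$.
- If $\sigma^2>\lambda$, then $x\le C\sigma^2$. With probability at least $3/4$, we have $|y-x|\le2\sqrt x$. The required unit interval for $\eta$ then lies within $C\sigma$ of zero, and has Gaussian probability at least $c/\sigma$.

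There are at least $(s_0+\Delta)/(2\Delta)$ such thresholds, so $\psi'(x)\ge c(s+\Delta)/s$. On the event of Lemma C.2, Taylor's formula now gives

$$\mathbb E[F(X)\mid S]\ge c\,\frac{s+\Delta}s\,\rho^2\qquad\text{for all }X\in\mathcal C.$$

The bounds $|\xi_i|\le|\zeta_i|+\Delta$ and $L_i\le2T+\Delta$ allow Lemma C.1 to be applied with $a=s+\Delta$, both to $G$ and to (10). For large $C_2$, with probability at least $1-\alpha$, we thus have $\gamma\ge2\|G\|_{\rm op}$ and

$$B(X)-3\gamma\sqrt r\rho\ \ge\ (s+\Delta)\,\rho\,\big(c\rho/s-C\sqrt{rd}\big)\qquad\text{for all }X\in\mathcal C.$$

The right side is positive for large $K$, which rules out (9). Hence $\|M^\star-M\|_F^2\le Krds^2$. Together with the trivial bound $\kappa^2m\Lambda^2$, this completes the proof. $\blacksquare$
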